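# Sharp rates of saturation-induced gain convergence in constrained model reference adaptive control of single-input linear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Chattopadhyay, Sukumar and Natarajan enforce state and input constraints in model reference adaptive control (MRAC) with a barrier Lyapunov function and a modification of the reference. We ask what this modification does to the adaptive gains. We study their controller, unchanged, for a single-input plant of order $n$ with exact state measurements. We consider the solutions that satisfy the state constraint and their online stability condition, and we assume a static-gain inequality that keeps the actuator from resting at one limit.

For every uniformly continuous reference, the plant tracks the original target or the gains converge to their true values. A saturation of duration $\tau\le1$ removes at least a fraction $c\tau^{2n+3}$ of the Lyapunov function, and this exponent is optimal for $n\ge2$. For a finite sum of sinusoids, the gains converge along all such solutions if and only if the reference has at least $n+1$ spectral lines or the ideal input exceeds the input bound.

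We also find the rate at the onset of saturation, for references with at most $n$ lines that stay strictly within their own bound. If the ideal input consists of $d$ sinusoids with rationally independent frequencies and exceeds the input bound by a small $\delta$, the slowest exponential rate has exact order $\delta^{(d+5)/2}$.

## 1 Introduction

An adaptive controller with a bounded actuator cannot follow every reference. The usual remedy is to feed the input deficit into the error model or the reference model [2, 3]. This has been interpreted as an anti-windup mechanism [4] and combined with state constraints [5, 6]. The design of Chattopadhyay, Sukumar and Natarajan [1] has a distinctive feature: its stability condition is written in terms of the *estimated* gains, so it can be checked online. Their theorem shows that the plant tracks a modified target. It does not say whether the estimates, and hence the quantity being checked, ever reflect the true plant.

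Without saturation, gain convergence is well understood. It follows from persistent excitation of the regressor [7], which Boyd and Sastry [8] reduced to a count of the spectral lines of the reference. Here the required count is $n+1$. Their criterion cannot be applied directly under saturation, because the modified reference is generated inside the loop and depends on the estimates.

The closest result known to us is that of Tang and Annaswamy [9]. For a related saturated design, they assume that the closed-loop regressor is persistently exciting and obtain asymptotic gain convergence, without a rate. Other approaches change the controller by storing data [10] or injecting a probing signal [11]. The idea that a nonlinearity can supply excitation is not new. It appears in relay autotuning [12] and in the work of Lin and Kanellakopoulos on nonlinear plants [13]. We know of no earlier exact criterion or sharp rate for saturated MRAC.

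This leads to two questions. We answer both for the admissible solutions defined in Section 2, under Assumptions 1–3.

1. *Can the reference modification persist while the gains remain wrong?* For uniformly continuous references it cannot (Theorem 1). For finite sums of sinusoids we obtain a necessary and sufficient condition for gain convergence, with no excitation hypothesis on closed-loop signals (Theorem 2).

2. *How much is learned from a given amount of saturation?* We find the optimal exponent for one brief saturation (Theorem 1). For finite sums of sinusoids, the gain error decays at least exponentially in the accumulated squared deviation from the original target (Theorem 2). Near the onset of saturation, with too few spectral lines, this estimate is attained on an open set of initial conditions (Theorem 3).

Section 2 states the problem. Section 3 treats general references and Section 4 treats sums of sinusoids. Section 5 applies the results to the example of [1], and Section 6 concludes.

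*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector or of the coefficients of a polynomial. We write $D=d/dt$ and $x_+=\max(x,0)$. The Sobolev norm of order $k$ is $\|\cdot\|_{H^k}$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 2 Problem Statement

The plant, the target and the modified target of [1] are

$$\dot X=AX+bu^s,\qquad b=B\lambda, \tag{2.1}$$

$$\dot X_m=A_mX_m+B_mf,\qquad \dot X_m^s=A_mX_m^s+B_mr,\qquad r=f+g, \tag{2.2}$$

with $X_m^s(0)=X_m(0)$. The states lie in $\mathbb R^n$, the signals $u^s,f,g$ are scalar, and $A,\lambda$ are unknown. The constraints are $\|X\|<M_x$ and $|u^s|\le M_u$.

**Assumption 1.** *The pair $(A,b)$ is controllable and $A_m$ is Hurwitz. Further, $A_m-A=bK^\top$ and $B_m=bl$, where $\|K\|<M_K$ and $0<m_l<|l|<M_l$.*

**Assumption 2.** *The reference $f$ is continuous and $|f|\le f_M$. There is $M_{x_m}<M_x$ such that $\limsup_{t\to\infty}\|X_m(t)\|\le M_{x_m}$ for every reference bounded by $f_M$.*

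These follow from the assumptions of [1], except that we take the bounds on $K$ and $l$ to be strict. The sign of $l$ is known, and by reversing the sign of the input we may suppose $l>0$.

Let $P,Q$ be positive definite with $A_m^\top P+PA_m=-Q$, and fix $M,\Gamma_K,\Gamma_l>0$. Put $\Gamma=\operatorname{diag}(\Gamma_KI_n,\Gamma_l)$ and

$$\theta=\begin{bmatrix}K\\ l\end{bmatrix},\quad \hat\theta=\begin{bmatrix}\hat K\\ \hat l\end{bmatrix},\quad \tilde\theta=\hat\theta-\theta,\quad \phi=\begin{bmatrix}X\\ r\end{bmatrix},\quad E=X-X_m^s .$$

Our $E$ is the $E^s$ of [1]. The controller of [1] is

$$u=\hat K^\top X+\hat lf,\qquad u^s=\max\{-M_u,\min\{u,M_u\}\},\qquad g=(u^s-u)/\hat l, \tag{2.3}$$

$$\dot{\hat\theta}=\operatorname{Proj}(-\mu\Gamma\phi),\qquad \mu=\frac{2M^2E^\top PB_m}{(M^2-E^\top PE)^2}. \tag{2.4}$$

The operator $\operatorname{Proj}$ removes outward normal components on the boundary of $\Theta=\{\|\hat K\|\le M_K\}\times[m_l,M_l]$. We regard $X(0)$, $X_m(0)$ and $\hat\theta(0)\in\Theta$ together as the initial condition.

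A locally absolutely continuous solution on $[0,\infty)$ is called **admissible** if

$$E^\top PE<M^2,\qquad \|X\|<M_x,\qquad |r|\le f_M\qquad\forall\,t\ge0 .$$

The last inequality is equivalent to the online stability condition of [1],

$$M_u\ge|\hat K^\top X|-\hat lf_M . \tag{2.5}$$

Indeed, $r$ is the point nearest to $f$ in the interval $\{v:|\hat K^\top X+\hat lv|\le M_u\}$, and (2.5) says that this interval meets $[-f_M,f_M]$.

Theorem 2 of [1] supplies admissible solutions. Suppose that every reference bounded by $f_M$ keeps $\|X_m(t)\|\le M_{x_m}$ for all $t$, and that $M=(M_x-M_{x_m})\sqrt{\lambda_{\min}(P)}$. Then every solution that starts with $E^\top PE<M^2$ and satisfies (2.5) is admissible.

We need one more assumption. Define the static gain from the reference to the ideal input, and the largest long-term mean of the reference, by

$$G=l-K^\top A_m^{-1}B_m=l\,\frac{\det A}{\det A_m},\qquad \bar f=\limsup_{T\to\infty}\ \sup_{t\ge0}\Big|\frac1T\int_t^{t+T}f\Big| .$$

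**Assumption 3.** $M_u>\max\{G\bar f,\,-Gf_M\}$.

**Problem 1.** *Determine when $\hat\theta(t)\to\theta$ along admissible solutions, and at what rate.*

**Remark 1.** If $\bar f=0$, Assumption 3 follows from the offline test $M_u\ge M_KM_x-m_lf_M$ of [1, Remark 4], because $\|A_m^{-1}B_m\|f_M\le M_{x_m}$.

The assumption cannot be dropped. Suppose that $|G|f_M\ge M_u$ and $f(t)\ge M_u/G$ for all $t$. Take $r\equiv M_u/G$, $X=X_m^s\equiv-A_m^{-1}B_mr$, and any small constant $\tilde\theta$ orthogonal to $\phi$. This is an admissible solution with $u^s\equiv M_u$. It learns nothing, however rich $f$ is.

## 3 Gain convergence under general references

Let $e=\tilde\theta^\top\phi$. From (2.1)–(2.3),

$$\dot E=A_mE+be,\qquad u^s=K^\top X+lr+e . \tag{3.1}$$

The barrier Lyapunov function of [1] and its derivative satisfy

$$V=\frac{E^\top PE}{M^2-E^\top PE}+\frac{\tilde\theta^\top\Gamma^{-1}\tilde\theta}{2l},\qquad \dot V\le-\frac{M^2E^\top QE}{(M^2-E^\top PE)^2}, \tag{3.2}$$

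with equality when the projection is inactive.

Fix any $V_0>0$ and consider admissible solutions with $V(0)\le V_0$. Constants may depend on $V_0$ and on the data of Section 2, but not on the solution or on time. Dependence on the size of the initial error already occurs without saturation [14].

Since $M^2-E^\top PE\ge M^2/(1+V_0)$ and $\phi$ is bounded,

$$V\asymp\|E\|^2+\|\tilde\theta\|^2,\qquad \dot V\le-c\|E\|^2,\qquad \|\dot{\hat\theta}\|\le C\|E\| . \tag{3.3}$$

Thus $X$, $X_m^s$, $\hat\theta$ and their derivatives are bounded, $\int_0^\infty\|E\|^2\le C$, and $E\to0$. If $f$ is uniformly continuous, then so are $u$, $g$ and $e$, and Barbalat's lemma applied to $\dot E$ gives $e\to0$.

Let $\chi_m$ and $\chi_A$ be the characteristic polynomials of $A_m$ and $A$. For $\xi=(\xi_K,\xi_l)\in\mathbb R^{n+1}$ define

$$p_\xi(s)=\xi_K^\top\operatorname{adj}(sI-A_m)B_m+\xi_l\chi_m(s),$$

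$$\bar p_\xi(s)=\Big(\xi_K-\frac{\xi_l}{l}K\Big)^{\!\top}\operatorname{adj}(sI-A)b+\frac{\xi_l}{l}\chi_A(s).$$

If either polynomial vanishes, its coefficient of $s^n$ gives $\xi_l=0$, and controllability then gives $\xi_K=0$. Both maps are therefore isomorphisms onto the real polynomials of degree at most $n$, and $\|p_\xi\|\asymp\|\bar p_\xi\|\asymp\|\xi\|$.

The next lemma is a quantitative form of the classical arguments in [7, 8].

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $I=(t_0,t_1)$ have length in a fixed compact subset of $(0,\infty)$, and put $\xi=\tilde\theta(t_0)$.*

1. *For every $\psi\in C_c^\infty(I)$,*
$$\Big|\int r\,p_\xi(-D)\psi\Big|+\Big|\int u^s\,\bar p_\xi(-D)\psi\Big|\le C\|\psi\|_{H^{n+1}}\|E\|_{L^2(I)} . \tag{3.4}$$
2. *If $0\le\kappa\le C_1$ and $\kappa\|\xi\|^2\le C_1\|E\|_{L^2(I)}^2$, then $V(t_1)\le e^{-c\kappa}V(t_0)$, where $c$ also depends on $C_1$.*

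*Proof.* By (3.3), $\|\tilde\theta(t)-\xi\|\le C\|E\|_{L^2(I)}$ on $I$. Integrating $be=\dot E-A_mE$ against $\varphi\in C_c^\infty(I)$, we obtain

$$\Big|\int e\varphi\Big|+\Big|\int\xi^\top\phi\,\varphi\Big|\le C\|\varphi\|_{H^1}\|E\|_{L^2(I)} .$$

By (3.1), the same bound holds for $\int y_1\varphi$ and $\int y_2\varphi$, where

$$y_1=\xi_K^\top X_m^s+\xi_lr=\xi^\top\phi-\xi_K^\top E,$$

$$y_2=\Big(\xi_K-\frac{\xi_l}{l}K\Big)^{\!\top}X+\frac{\xi_l}{l}u^s=\xi^\top\phi+\frac{\xi_l}{l}e .$$

Apply $\operatorname{adj}(DI-A_m)$ to the modified target equation and $\operatorname{adj}(DI-A)$ to (2.1). This gives $\chi_m(D)y_1=p_\xi(D)r$ and $\chi_A(D)y_2=\bar p_\xi(D)u^s$ as distributions. The choices $\varphi=\chi_m(-D)\psi$ and $\varphi=\chi_A(-D)\psi$ now give (3.4).

Since $V$ is nonincreasing,

$$|I|\,V(t_1)\le\int_IV\le C\|E\|^2_{L^2(I)}+C\|\xi\|^2 .$$

Under the hypotheses of statement 2, it follows that $\kappa V(t_1)\le C\|E\|^2_{L^2(I)}\le C(V(t_0)-V(t_1))$. Hence $V(t_1)\le V(t_0)/(1+\kappa/C)$. This proves the statement because $\kappa$ is bounded. ∎

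Next we show that the actuator must leave its limits regularly.

**Lemma 2.** *Let Assumptions 1–3 hold. There are $T\ge1$ and $\epsilon\in(0,M_u)$ such that, on every closed interval $I\subset[0,\infty)$ of length $T$,*

$$\frac1T\int_I(M_u-\sigma u^s)\ge\epsilon\qquad\text{for }\sigma=\pm1 . \tag{3.5}$$

*In particular, $|u|\le M_u-\epsilon$ somewhere in $I$. If $G=0$, then $T$ and $\epsilon$ can be chosen independently of $f$.*

*Proof.* Write $\langle\cdot\rangle$ for the mean over $I$. Averaging (2.2) and (3.1), and using $\int_0^\infty\|E\|^2\le C$, we get

$$\langle u^s\rangle=G\langle r\rangle+O(T^{-1/2}).$$

Let $a=\langle M_u-\sigma u^s\rangle$. We have $|g|\le2f_M$, and $\sigma g$ is positive only where $\sigma u^s=-M_u$. Hence $\sigma g\le(f_M/M_u)(M_u-\sigma u^s)$ everywhere, and

$$-f_M\le\sigma\langle r\rangle\le\bar f+f_Ma/M_u+o(1).$$

Here $o(1)$ tends to zero as $T\to\infty$, uniformly in $I$ and in the solution. Therefore

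$$M_u-a\le\max\{G\bar f,-Gf_M\}+|G|f_Ma/M_u+o(1).$$

Assumption 3 gives (3.5) for large $T$. When $G=0$, the mean of $f$ plays no role.

Finally, if $|u^s|>M_u-\epsilon$ throughout $I$, then $u^s$ has constant sign on $I$, which contradicts (3.5). ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $T,\epsilon$ be as in Lemma 2.*

1. *If an admissible solution has $|u^s|=M_u$ on $[t_0,t_0+\tau]$, where $0<\tau\le1$, then*
$$V(t_0+\tau+T)\le\exp(-c\tau^{2n+3})\,V(t_0). \tag{3.6}$$
*The constant $c$ depends on $f$ only through $T$ and $\epsilon$.*
2. *If $f$ is uniformly continuous, every admissible solution has at least one of the following properties: (a) $\hat\theta\to\theta$; (b) $g\to0$ and $X-X_m\to0$.*
3. *For every $n\ge2$ there are a plant and a design with $G=0$ for which (3.6), as an estimate uniform in $f$, fails for every exponent smaller than $2n+3$ and every fixed $T$.*

*(Proof of statement 1:)* Shift time so that the saturation interval is $[-\tau,0]$, and let $\sigma$ be the sign of $u^s$ there. The function $w=M_u-\sigma u^s$ vanishes on $[-\tau,0]$ and satisfies

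$$0\le w\le2M_u,\qquad \int_0^Tw\ge\epsilon T . \tag{3.7}$$

We claim that there is $c_0>0$ with the following property. For every measurable $w$ satisfying (3.7), and every real polynomial $\Pi$ with $\deg\Pi\le n+1$ and $\|\Pi\|=1$, some $\psi_0\in C_c^\infty(-\infty,T)$ satisfies

$$\|\psi_0\|_{C^{n+2}}\le1,\qquad \int_0^Tw\,\Pi(-D)\psi_0\ge c_0 .$$

Otherwise, take counterexamples $(w_k,\Pi_k)$ for $c_0=1/k$. Along a subsequence, $w_k\to w$ weak-* in $L^\infty(0,T)$ and $\Pi_k\to\Pi\ne0$. Extended by zero to negative times, the limit $w$ solves $\Pi(D)w=0$ on $(-\infty,T)$ as a distribution. It therefore agrees almost everywhere with an analytic function, so it vanishes. This contradicts (3.7) and proves the claim.

Let $I=(-\tau,T)$ and $\xi=\tilde\theta(-\tau)$. If $\xi\neq0$, apply the claim to $\Pi(s)=s\bar p_\xi(s)/\|\bar p_\xi\|$. Fix a smooth $\beta$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$. Then $\psi(t)=\beta(t/\tau)\psi_0(t)$ belongs to $C_c^\infty(I)$, and $\|\psi\|_{H^{n+2}}\le C\tau^{-n-3/2}$.

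Within $I$, the cutoff changes $\psi_0$ only where $w=0$. Also, $\Pi(D)$ annihilates constants. Hence, by (3.4),

$$c_0\|\bar p_\xi\|\le\Big|\int u^s\,\bar p_\xi(-D)\dot\psi\Big|\le C\tau^{-n-3/2}\|E\|_{L^2(I)} .$$

So $\tau^{2n+3}\|\xi\|^2\le C\|E\|^2_{L^2(I)}$, which also holds when $\xi=0$. Statement 2 of Lemma 1 gives (3.6). ∎

*(Proof of statement 2:)* If $g\to0$, then $X_m^s-X_m\to0$ by (2.2), and (b) follows because $E\to0$.

Otherwise $|u|$ exceeds $M_u$ by a fixed amount at arbitrarily large times. Since $u$ is uniformly continuous, there are arbitrarily late saturation intervals of a fixed length. Applying (3.6) on infinitely many disjoint windows gives $V\to0$, which implies (a). ∎

*(Proof of statement 3:)* Take the plant $z^{(n)}=u^s$ with $X=(z,\dots,z^{(n-1)})^\top$. Let $l=1$ and $M_u=1$, and let $K$ be any stabilizing gain. Then $G=0$. For convenience, time starts at $-1$.

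We first flatten a peak of $\cos t$. Let $v_1(t)=(1-\cos t)\beta(t/\tau)$, where now $\beta\in C_c^\infty(-2,2)$, $0\le\beta\le1$, and $\beta=1$ on $[0,1]$. The moments $\gamma_j=\int t^jv_1$ are $O(\tau^{j+3})$. Choose $\beta_j\in C_c^\infty(1,2)$ with $\int s^i\beta_j(s)\,ds=\delta_{ij}$ for $0\le i,j<n$. For $L\ge2$ put

$$v_2(t)=-\sum_{j=0}^{n-1}\gamma_j(L\tau)^{-j-1}\beta_j\Big(\frac{t}{L\tau}\Big).$$

Then $|v_2|\le C\tau^2$ with $C$ independent of $L$. If $2L\tau<1$, then $1-\cos t\ge L^2\tau^2/3$ on the support of $v_2$. Fix $L$ large. For small $\tau$, the input

$$u^s=\cos t+v_1+v_2$$

satisfies $|u^s|\le1$ and equals $1$ on $[0,\tau]$.

The first $n$ moments of $v_1+v_2$ vanish. Hence $v_1+v_2=y^{(n)}$, where $y$ is supported in $[-2\tau,2L\tau]$ and $|y^{(j)}|\le C\tau^{n+2-j}$ for $0\le j\le n$. The function $z=\cos(t-n\pi/2)+y$ solves the plant equation.

We now realize this trajectory in closed loop. The vector $\bar\phi=(X^\top,u^s-K^\top X)^\top$ is a fixed invertible linear image of $(z,\dots,z^{(n)})^\top$. Since $n\ge2$, there is $\xi\neq0$, independent of $\tau$, with

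$$\xi^\top\bar\phi=\eta(\ddot z+z)=\eta(\ddot y+y).$$

Here $\eta>0$ is a small constant. Solve (2.4) and $\dot E=A_mE+be$ from $E(-1)=0$, $\tilde\theta(-1)=\xi$, with $r=(u^s-\hat K^\top X)/\hat l$. By (3.2), for small $\eta$ the solution is global and the projection is never active.

Set $f=r$ and $X_m^s=X-E$. This gives a solution of (2.1)–(2.4) whose signals are bounded uniformly in $\tau$. Choosing $f_M$, and then $M_{x_m}$ and $M_x$, large enough makes it admissible and ensures Assumption 2.

From (3.1), $e=\tilde\theta^\top\bar\phi/\hat l$. With $\eta'=\eta/(1+\xi_l)$, this gives

$$e=\eta'(\ddot y+y)+O(\|\tilde\theta-\xi\|).$$

Thus $F=E-\eta'b\dot y$ satisfies

$$\|\dot F\|+\|\dot{\tilde\theta}\|\le C\big(\|F\|+\|\tilde\theta-\xi\|+|y|+|\dot y|\big).$$

Gronwall's inequality gives $\|F\|\le C_T\tau^{n+2}$ on $[-1,T+1]$. Since $\int\dot y^2\le C\tau^{2n+3}$, we get $\int_{-1}^{T+1}\|E\|^2\le C_T\tau^{2n+3}$. Equality holds in (3.2), and $V(-1)>0$ is independent of $\tau$. Therefore

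$$V(\tau+T)\ge(1-C_T\tau^{2n+3})V(0)$$

for small $\tau$, which excludes every smaller exponent. ∎

**Remark 2.** In the setting of statement 2, if the modification does not die out, the right-hand side of (2.5) differs from $|K^\top X|-lf_M$ by a term tending to zero. The online test then asymptotically measures the true plant.

## 4 Gain convergence under sums of sinusoids

In this section the reference is a real signal

$$f(t)=\sum_{j=1}^Nc_je^{i\omega_jt}, \tag{4.1}$$

with distinct real $\omega_j$ and nonzero $c_j$. It has $N$ spectral lines: a sinusoid contributes two and a constant contributes one. The real polynomial $q(s)=\prod_j(s-i\omega_j)$ satisfies $q(D)f=0$.

Let $X^*$ be the steady-state response of the target to $f$. Define the steady-state regressor, the ideal input and its peak by

$$\phi^*=\begin{bmatrix}X^*\\ f\end{bmatrix},\qquad u^*=\theta^\top\phi^*,\qquad U=\sup_t|u^*(t)| .$$

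For every $\xi\in\mathbb R^{n+1}$,

$$\xi^\top\phi^*(t)=\sum_jc_j\frac{p_\xi(i\omega_j)}{\chi_m(i\omega_j)}e^{i\omega_jt}. \tag{4.2}$$

The rates will be governed by squared areas. For a signal $h$ on $[0,\infty)$, extended by zero to negative times, put

$$\mathcal Ah(t)=\int_{t-1}^t|h|,\qquad [h]_t=\int_0^t(\mathcal Ah)^2 .$$

Then $[h]_t\le\int_0^th^2$. For $\alpha>0$, the convolution $k(t)=\int_0^te^{-\alpha(t-s)}|h(s)|\,ds$ is at most $\sum_{j\ge0}e^{-\alpha j}\mathcal Ah(t-j)$. Hence

$$\sup_{[0,t]}k\le C_\alpha\sup_{[0,t]}\mathcal Ah,\qquad \int_0^tk^2\le C_\alpha[h]_t . \tag{4.3}$$

The key fact below is that $g$ has one sign during each saturation. Its integral against a real exponential therefore has no cancellation.

**Lemma 3.** *Let Assumptions 1–3 and (4.1) hold. Every admissible solution satisfies*

$$V(t)\le CV(0)e^{-c[g]_t},\qquad 1+[g]_t\asymp1+\int_0^t\|X-X_m\|^2 .$$

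*Proof.* The command $u$ is Lipschitz with a constant $L$ independent of the solution. Put $\tau_0=\epsilon/L$. By Lemma 2, the components of the open set $\{t>0:|u(t)|>M_u-\epsilon\}$ have length at most $T$. Let $J_k$ be the components on which $g\not\equiv0$, omitting any that has $0$ as an endpoint.

On $J_k$, the function $g$ has one sign and vanishes within distance $\tau_0$ of the endpoints. In particular, $|J_k|\ge2\tau_0$. Put $a_k=\int_{J_k}|g|\le2f_MT$. A unit interval meets a bounded number of the $J_k$, so

$$[g]_t\le C+C\sum_{J_k\subset(0,t)}a_k^2 . \tag{4.4}$$

Write $J_k=(t_0,t_1)$ and $\xi=\tilde\theta(t_0)$. Since $q$ has no positive real zero, $p\mapsto\max_{1\le j\le n+1}|p(j)q(j)|$ is a norm on polynomials of degree at most $n$. Choose $j\in\{1,\dots,n+1\}$ with $|p_\xi(j)q(j)|\ge c\|\xi\|$.

Let $\beta\in C_c^\infty(J_k)$ equal $1$ near $[t_0+\tau_0,t_1-\tau_0]$, with derivatives up to order $n+N+1$ bounded by $C$. Put

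$$\psi=q(-D)\big(\beta(t)e^{-j(t-t_0)}\big).$$

Because $q(D)f=0$,

$$\int r\,p_\xi(-D)\psi=p_\xi(j)q(j)\int_{J_k}g(t)e^{-j(t-t_0)}\,dt .$$

The right-hand side has modulus at least $ca_k\|\xi\|$. By (3.4), $a_k\|\xi\|\le C\|E\|_{L^2(J_k)}$, and Lemma 1 gives $V(t_1)\le e^{-ca_k^2}V(t_0)$. Multiplying these inequalities and using (4.4) proves the first claim.

The difference $\tilde E=X_m^s-X_m$ solves $\dot{\tilde E}=A_m\tilde E+B_mg$ with $\tilde E(0)=0$. By (4.3), $\int_0^t\|\tilde E\|^2\le C[g]_t$. Conversely, integrating this equation against $\beta$ gives $a_k\le C\|\tilde E\|_{L^2(J_k)}$. The second claim now follows from (4.4), since $X-X_m=\tilde E+E$ and $\int_0^\infty\|E\|^2\le C$. ∎

Define the lower and upper rates of a solution by

$$\underline\rho=\liminf_{t\to\infty}\frac{-\log V(t)}{t},\qquad \overline\rho=\limsup_{t\to\infty}\frac{-\log V(t)}{t},$$

with $-\log0=\infty$. For $\delta>0$, put

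$$h_\delta=(|u^*|-U+\delta)_+,\qquad \Lambda(\delta)=\lim_{t\to\infty}\frac{[h_\delta]_t}{t}.$$

The limit exists and is positive, because for $t\ge1$ the function $\mathcal Ah_\delta$ agrees with a nonzero continuous almost periodic function.

**Theorem 2.** *Let Assumptions 1–3 and (4.1) hold. Then $\hat\theta\to\theta$ along every admissible solution if and only if*

$$N\ge n+1\qquad\text{or}\qquad U>M_u .$$

*More precisely:*

1. *Every admissible solution satisfies*
$$V(t)\le CV(0)\exp\Big(-c\int_0^t\|X-X_m\|^2\Big). \tag{4.5}$$
2. *If $N\ge n+1$, every admissible solution has $\underline\rho\ge c$.*
3. *If $U>M_u$, every admissible solution has $\underline\rho\ge c\Lambda(U-M_u)>0$.*
4. *If $N\le n$ and $U\le M_u$, there are admissible solutions with constant $\hat\theta\ne\theta$.*

*(Proof of statement 1:)* This follows directly from Lemma 3. ∎

*(Proof of statement 2:)* Let $\tau_0$ be as in the proof of Lemma 3. By Lemma 2, every closed interval of length $T$ contains a time $t_0$ such that $r=f$ on $I=(t_0,t_0+\tau_0)$. Put $\xi=\tilde\theta(t_0)$.

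The function $F=(p_\xi(D)f)(t_0+\cdot)$ lies in the span of the $e^{i\omega_jt}$. Its coefficients have moduli $|c_jp_\xi(i\omega_j)|$. Since $N>n$, the largest of these is at least $c\|\xi\|$. On this finite-dimensional span, the expression

$$\sup\Big\{\Big|\int F\psi\Big|:\ \psi\in C_c^\infty(0,\tau_0),\ \|\psi\|_{H^{n+1}}\le1\Big\}$$

is a norm. Thus (3.4) gives $\|\xi\|\le C\|E\|_{L^2(I)}$. By Lemma 1, $V$ contracts by a fixed factor over every interval of length $T+\tau_0$. ∎

*(Proof of statement 3:)* Put $\delta=U-M_u$ and $Z=X_m^s-X^*$. For some $\alpha>0$,

$$\|Z(t)\|\le Ce^{-\alpha t}\|Z(0)\|+C\int_0^te^{-\alpha(t-s)}|g(s)|\,ds . \tag{4.6}$$

Since $|u^s|\le M_u$, equation (3.1) gives

$$h_\delta\le|u^s-u^*|=|K^\top Z+lg+K^\top E+e| .$$

Both $E$ and $e$ tend to zero. By (4.3) and (4.6), $[h_\delta]_t\le C[g]_t+o(t)$. Lemma 3 completes the proof. ∎

*(Proof of statement 4:)* Since $N\le n$, there is $\xi\ne0$ with $p_\xi=q$. By (4.2), $\xi^\top\phi^*\equiv0$. For small $\eta\ne0$, take $\hat\theta\equiv\theta+\eta\xi$ and $X=X_m^s=X_m=X^*$. Then $u=u^*$, $g=0$ and $E=0$, so this is a solution. It is admissible by Assumption 2 and the almost periodicity of $X^*$. ∎

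### 4.1 Effect of a small excess over the input bound

We now show that the estimates of Theorem 2 have the right order at the onset of saturation.

**Theorem 3.** *Let (4.1) hold with $N\le n$ and $\sup|f|<f_M$. Suppose that Assumptions 1–3 hold for $M_u=U$. Then there are $\delta_0,c,C>0$ such that the following hold whenever $M_u=U-\delta$ and $0<\delta\le\delta_0$.*

1. *Every admissible solution with $V(0)\le V_0$ has $\underline\rho\ge c\Lambda(\delta)$.*
2. *There is a nonempty open set of initial conditions whose solutions are admissible and satisfy*
$$\overline\rho\le C\Lambda(2\delta),\qquad V(t)\ge cV(0)\exp\Big(-C\int_0^t\|X-X_m\|^2\Big).$$
3. *If $u^*$ is a sum of $d$ sinusoids with nonzero amplitudes and rationally independent frequencies, then $\Lambda(\delta)\asymp\Lambda(2\delta)\asymp\delta^{(d+5)/2}$. If $u^*$ is periodic and the highest order of a zero of $U-|u^*|$ is $2m$, then $\Lambda(\delta)\asymp\Lambda(2\delta)\asymp\delta^{2+1/m}$.*

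*In particular, for a single sinusoid and any plant order $n\ge2$, the slowest rate has exact order $\delta^3$.*

*(Proof of statement 1:)* Assumption 3 is strict, so $T$ and $\epsilon$ in Lemma 2 can be chosen uniformly for $M_u$ near $U$. The constants in Lemma 3, and in statement 3 of Theorem 2, are then uniform as well. ∎

*(Proof of statement 2:)* We separate the directions that $f$ itself excites from the remaining ones. Put $w=\Gamma^{1/2}\phi^*$, and let $\mathcal S$ be the span of its values. By the proof of statement 4 of Theorem 2, $\mathcal S$ is a proper subspace of $\mathbb R^{n+1}$. Let $\zeta$ be the orthogonal projection of $\Gamma^{-1/2}\tilde\theta$ onto $\mathcal S$, so that $\tilde\theta^\top\phi^*=w^\top\zeta$. Put $Y=(E,\zeta)$ and $Z=X_m^s-X^*$.

Take $0<V(0)<V_1$, where $V_1\le\min\{1,V_0\}$ is independent of $\delta$ and so small that the projection in (2.4) is never active. Then $-\dot V\le C\|E\|^2\le CV$, so $V$ stays positive.

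We have $\phi-\phi^*=(Z+E,\,g)$ and $\mu=2M^{-2}B_m^\top PE+O(\|E\|^3)$. Therefore

$$\dot E=A_mE+bw^\top\zeta+R_1,\qquad \dot\zeta=-2lM^{-2}\,w\,b^\top PE+R_2, \tag{4.7}$$

$$\|R_1\|+\|R_2\|\le C\sqrt V\,(\|Y\|+\|Z\|+|g|).$$

We use the following classical result [7]. With $R_1=R_2=0$, system (4.7) is uniformly exponentially stable if $w$ and $\dot w$ are bounded and $w$ is persistently exciting. The latter means that $\int_t^{t+T'}ww^\top\ge cI$ on $\mathcal S$, for some $T'$ and all $t$. It holds here because the window averages of $ww^\top$ converge, uniformly in $t$, to a matrix that is positive definite on $\mathcal S$.

After decreasing $V_1$ and the constant $\alpha$ in (4.6), variation of constants and Gronwall's inequality give

$$\|Y(t)\|\le Ce^{-\alpha t}\|Y(0)\|+C\int_0^te^{-\alpha(t-s)}\sqrt{V(s)}\,\big(\|Z(s)\|+|g(s)|\big)\,ds . \tag{4.8}$$

Define $\nu=\|Z\|+\|Y\|/\sqrt V$. The identity $u-u^*=w^\top\zeta+\hat K^\top(Z+E)$ and the equality in (3.2) give

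$$|u-u^*|\le C_1\nu,\qquad -\dot V/V\le C\nu^2, \tag{4.9}$$

for some $C_1\ge1$.

Consider the initial conditions with $0<V(0)<V_1$ and $\nu(0)<\delta^2$. They form an open set, which is nonempty because $\mathcal S$ is a proper subspace. Let $[0,t_1)$ be the maximal interval on which the solution exists and $C_1\nu<\delta$. For small $\delta$, on this interval (4.9) gives

$$|g|\le h_{2\delta}/m_l,\qquad \sqrt{V(s)/V(t)}\le e^{\alpha(t-s)/2}\quad(s\le t).$$

Dividing (4.8) by $\sqrt{V(t)}$ and using (4.6), we obtain

$$\nu(t)\le C\delta^2e^{-\alpha t/2}+C\int_0^te^{-\alpha(t-s)/2}|g(s)|\,ds . \tag{4.10}$$

We claim that $\sup\mathcal Ah_{2\delta}=o(\delta)$ as $\delta\to0$. Since $h_{2\delta}\le2\delta$, it suffices to show that the measure of $\{|u^*|\ge U-2\delta\}$ in a unit window tends to zero, uniformly in the window.

Otherwise, a sequence of translates of $u^*$ converges uniformly to a trigonometric polynomial whose modulus equals $U$ on a set of positive measure. By analyticity this limit is constant. Translation preserves the moduli of the Fourier coefficients, so $u^*\equiv\pm U$. But the mean of $u^*$ has modulus $|G|\bar f$, which is less than $U$ by Assumption 3. This proves the claim.

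By (4.3) and (4.10), $\nu=o(\delta)$ uniformly on $[0,t_1)$. For small $\delta$ we thus have $C_1\nu\le\delta/2$. The solution also stays in a compact subset of the domain of the closed-loop equations. Hence $t_1=\infty$. Moreover,

$$\|X\|\le M_{x_m}+C\delta<M_x,\qquad |r|\le\sup|f|+2\delta/m_l\le f_M,$$

so the solution is admissible.

Finally, (4.9), (4.10) and (4.3) give

$$\log\frac{V(0)}{V(t)}\le C\int_0^t\nu^2\le C+C[g]_t\le C+C[h_{2\delta}]_t .$$

This proves the bound on $\overline\rho$. Together with Lemma 3, it also proves the lower bound on $V(t)$. ∎

*(Proof of statement 3:)* In the periodic case, the area of $h_\delta$ over one period has order $\delta^{1+1/(2m)}$. Both the mean and the maximum of $\mathcal Ah_\delta$ have this order, so $\Lambda(\delta)\asymp\delta^{2+1/m}$.

In the case of independent frequencies, write $u^*(t)=F(\vartheta_0+\omega t)$, where $F(\vartheta)=\sum_{j=1}^dU_j\cos\vartheta_j$ on the torus $\mathbb T^d$ and $U_j>0$. The flow is equidistributed. Hence $U=\sum_jU_j$ and, for the normalized measure,

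$$\Lambda(\delta)=\int_{\mathbb T^d}H^2,\qquad H(\vartheta)=\int_0^1\big(|F(\vartheta-\omega s)|-U+\delta\big)_+\,ds .$$

The function $|F|$ has exactly two global maxima, both nondegenerate. Thus $(|F|-U+\delta)_+$ is at most $\delta$, is supported in two balls of radius $C\sqrt\delta$, and has integral of order $\delta^{1+d/2}$. The support of $H$ lies in the two tubes swept out by these balls in unit time. It follows that

$$\int H\asymp\delta^{1+d/2},\qquad \sup H\le C\delta^{3/2},\qquad |\operatorname{supp}H|\le C\delta^{(d-1)/2}.$$

By the Cauchy–Schwarz inequality,

$$c\delta^{(d+5)/2}\le\frac{(\int H)^2}{|\operatorname{supp}H|}\le\int H^2\le\sup H\int H\le C\delta^{(d+5)/2}.\qquad∎$$

## 5 Numerical example

We evaluate the criteria for the example of [1]. The numbers below come from direct calculation, not simulation. The data are

$$A=\begin{bmatrix}-0.5&1&1.85\\-1.2&-1.7&-0.6\\2.5&0&-0.4\end{bmatrix},\quad A_m=\begin{bmatrix}-2&1.5&1.1\\-1.2&-1.7&-0.6\\-0.5&1&-1.9\end{bmatrix},\quad B=B_m=\begin{bmatrix}0.5\\0\\1\end{bmatrix},$$

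with $\lambda=0.5$, so that $K=[-6\ \ 2\ \ {-3}]^\top$ and $l=2$. The bounds are $M_u=3$, $M_x=2$, $M_{x_m}=1.9$, $f_M=2.4$, $M_K=10$, $m_l=1$ and $M_l=4$.

Assumption 1 holds as in [1]. Assumption 2 holds because $A_m+A_m^\top\le-2.84I_3$ and $2.4\|B_m\|/1.42<1.9$. The transfer function from $f$ to $u^*$ is

$$l\,\frac{\chi_A(s)}{\chi_m(s)}=2\,\frac{s^3+2.6s^2-1.695s-5.5425}{s^3+5.6s^2+13.38s+12.885}.$$

Thus $G\approx-0.860$ and $-Gf_M\approx2.06<3$. Assumption 3 therefore holds for every reference bounded by $f_M$.

The reference $1.4\sin2t+\sin2.5t$ used in [1] has $4=n+1$ spectral lines. By Theorem 2, all four gains converge exponentially along every admissible solution, despite the modification.

Now take $f=a\sin2t$ with $0<a\le2.4$, which has only two lines. Here $U\approx1.863a$, and $U=M_u$ at $a_*\approx1.610$.

- For $a\le a_*$, there are admissible solutions with perfect tracking and permanently wrong gains.
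- For $a>a_*$, every admissible solution identifies all four gains exponentially.
- For $a=2$, as $M_u$ is raised towards $U\approx3.726$, the slowest rate vanishes like $(U-M_u)^3$.

## 6 Conclusions

Under Assumptions 1–3, the reference modification of [1] also identifies the plant along admissible solutions. For uniformly continuous references it cannot persist while the gains remain wrong. For sums of sinusoids we have extended the spectral line criterion to the saturated loop. We have also determined the order of the slowest rate at the onset of saturation, for periodic ideal inputs and for rationally independent frequencies.

The results take admissibility as a hypothesis and do not enlarge the safety guarantee of [1]. The constants are not explicit. Multiple inputs, measurement noise and the nonlinear extension in [1] are not covered.
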